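# Counting the Steps That Regularize the Abstract Convex Program

Claude

*Autonomous unpublished manuscript*

Borwein and Wolkowicz showed how to restore Slater's condition in a feasible program

$$\inf\{p(x): g(x)\in -S,\ x\in\Omega\},\tag{P}$$

where $S$ is a convex cone in a finite dimensional space $Y$ and $g$ is weakly faithfully $S$-convex. Their algorithm takes $t\le\dim Y-\dim S^f$ reduction steps, $S^f$ being the minimal cone. We sharpen this count when multipliers are chosen in the relative interior of the admissible set. Suppose that $\Omega=R^n$. For nice cones we find a best possible dimension bound, which halves the original one when $g$ is affine. For facially exposed cones we show that, in almost every translate of a Lipschitz $d$-parameter family of affine perturbations of $g$, *every* feasible member has $t\le d$. This fails for general closed cones. We also extend the original bound to a weighted inequality for compact families with arbitrary convex data. In the nice, faithfully convex case with $\Omega=R^n$, a compact family of feasible affine perturbations of covering codimension $q\ge1$ has a member with $t(t-1)/2<q$, and this is sharp.

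## 1. Introduction

We study the number $t$ of facial reduction steps needed to regularize (P). Let $F\neq\emptyset$ be the feasible set and $S^f$ the smallest face of $S$ containing $-g(F)$. If the final stopping test is not counted, Theorem 7.2 of Borwein and Wolkowicz [2] gives

$$t\le \dim Y-\dim S^f.\tag{1.1}$$

Most later bounds concern affine $g$. Pataki [11] and Waki and Muramatsu [16] use the longest chain of faces of $S$, and Lourenço, Muramatsu and Tsuchiya [9] use the distance to polyhedrality. Bounds by the number of variables were given by Wolkowicz [18] for faithfully convex scalar inequalities and by Sturm [15] for semidefinite systems. For recent results on special semidefinite systems, see [6, 13].

For typical data, Dür, Jargalsaikhan and Still [4] showed that almost every feasible conic linear program has $t=0$. Pataki and Tunçel [14] showed that strict complementarity is generic. These theorems give no bound at the exceptional parameter values which a family of programs cannot avoid.

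We improve (1.1) in three ways. In (i) and (ii), $\Omega=R^n$ and $\phi g$ is faithfully convex for each $\phi$ in the dual cone of $S$.

(i) Let $S$ be nice, let $\sigma=\dim S-\dim S^f$, and let at most $\rho$ variables enter $g$ nonlinearly. Then

$$t\le\min\{\sigma,\ n-\dim F+1,\ (\sigma+\rho+1)/2\},$$

and the integer part of this bound is attained (Theorem 6.1).

(ii) Let $S$ be facially exposed. Then the affine perturbations of $g$ which need $k\ge1$ or more steps have Hausdorff codimension at least $k$. This gives the bound $t\le d$ throughout almost every translate of a Lipschitz $d$-parameter family, whatever the size of the program (Theorem 6.3).

(iii) For arbitrary convex data, every compact family of feasible affine perturbations has a member whose steps, counted with certain weights, number at most the covering codimension of the family. One such family gives (1.1). Under the hypotheses of (i), the weights yield a sharp quadratic inequality (Theorem 6.2).

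None of these three results requires semialgebraic or smooth data.

Section 2 states the algorithm and the facts that we quote. Section 3 introduces the weights. The two dimension estimates are proved in Sections 4 and 5 and applied to (P) in Section 6. Section 7 contains examples on sharpness and on the hypotheses.

## 2. Preliminaries

Let $X$ be a real vector space, $\Omega\subset X$ convex, and $m=\dim Y$. The convex cone $S$ contains $0$ and need not be closed. The map $g:\Omega\to Y$ is *$S$-convex*; i.e., all its *convexity defects*

$$\lambda g(x)+(1-\lambda)g(x')-g(\lambda x+(1-\lambda)x'),\qquad 0\le\lambda\le1,$$

lie in $S$. We write $K^+$, $K^\perp$ and $\operatorname{ri}K$ for the dual cone, annihilator and relative interior. A *flat* is an affine subspace.

The cone $S$ is *facially exposed* if every face has the form $S\cap\phi^\perp$ with $\phi\in S^+$. It is *nice* if $G^+=S^++G^\perp$ for every face $G$. This is condition (6.3) of [2], imposed on all faces. Products of polyhedral and semidefinite cones are nice.

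Nice cones are facially exposed (cf. [12]). Indeed, every face is reached by successive exposures [2, Proposition 3.6], and one may extend the exposing functionals to members of $S^+$ and add them.

A convex functional on $R^n$ is *faithfully convex* if it is affine on every line containing a nondegenerate segment on which it is affine. Analytic convex functionals are examples. We will often assume that

$$\Omega=X=R^n,\quad\text{and }\phi g\text{ is faithfully convex for all }\phi\in S^+.\tag{H}$$

We use the following form of the algorithm in [2, Section 7 and Remark 7.1].

**Algorithm**

*Initialization.* Set $S_0=S$ and $\Omega_0=\Omega$.

*$i$-th step* $(i\ge1)$. Let

$$M_i=\{\phi\in S_{i-1}^+:\phi g\ge0\text{ on }\Omega_{i-1}\}.$$

If $M_i$ is a subspace, set $t=i-1$ and STOP. Otherwise choose $\phi_i\in\operatorname{ri}M_i$ and set

$$S_i=S_{i-1}\cap\phi_i^\perp,\qquad \Omega_i=\{x\in\Omega_{i-1}:\phi_ig(x)=0\}.\tag{2.1}$$

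Written with subgradients at a feasible point, $\phi\in M_i$ is the complementarity system (7.8) of [2]. The elimination of linear equations is not counted as a step. For conic linear programs, $t$ is the usual singularity degree.

**PROPOSITION 2.1.** *Let $F\neq\emptyset$ and apply* (2.1) *with any $\phi_i\in M_i$. Put $C_i=g(\Omega_i)+S_i$.*

(a) *$S_i$ is a face of $S$ containing $S^f$, $\Omega_i$ is a convex set containing $F$, and $g$ is $S_i$-convex on $\Omega_i$. Moreover $M_i=C_{i-1}^+$ and $C_i=C_{i-1}\cap\phi_i^\perp$.*

(b) *$M_{i+1}$ is a subspace if and only if $0\in\operatorname{ri}C_i$. In this case $S_i=S^f$, and $g(\hat x)\in-\operatorname{ri}S^f$ for some $\hat x\in F$.*

*Proof.* (a) We use induction. On $F$ we have both $\phi_ig\ge0$ and $\phi_ig\le0$, which gives the two inclusions. The set $\Omega_i$ is the set of minimizers of a convex functional, and $\phi_i$ annihilates the convexity defects on it. For $x\in\Omega_{i-1}$ and $s\in S_{i-1}$, both terms of $\phi_ig(x)+\phi_is$ are nonnegative. This gives the formula for $C_i$. The formula for $M_i$ holds because $S_{i-1}$ is a cone.

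(b) The set $C_i$ is convex and contains $0$, so the equivalence follows by separation. Suppose that $0\in\operatorname{ri}C_i$, and take $s\in\operatorname{ri}S_i\subset C_i$. Then $-\varepsilon s\in C_i$ for small $\varepsilon>0$. Thus $g(\hat x)\in-\varepsilon s-S_i\subset-\operatorname{ri}S_i$ for some $\hat x\in\Omega_i$, and so $S_i\subset S^f$. ∎

The algorithm stops, since $\dim C_i$ falls at each step. The set

$$F^f=\{x\in\Omega:g(x)\in\operatorname{span}S^f\}$$

is then cut out of $\Omega_t$ by the equations $\phi g=0$, $\phi\in S_t^\perp$, which are affine there. Restricting (P) to $F^f$ and $\operatorname{span}S^f$ gives the regularized program. If $\Omega=X$ and $a\in F$, then $F^f-a$ generates the cone $D_g^=(S^f,a)$ of [2].

From now on $\dim$ denotes covering dimension. It has its usual value on convex sets and manifolds. We quote the following facts for nonempty separable metric spaces.

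**(D1)** Dimension is monotone, and $\dim(A\times B)\le\dim A+\dim B$. A countable union of compact sets of dimension at most $d$ has dimension at most $d$ [5]. If $Z$ is compact, then $\dim(Z\times[0,1]^a)=\dim Z+a$ [7].

**(D2)** (Vaĭnšteĭn; see [5, Section 4.3].) Let $\pi:Z\to W$ be a continuous surjection of compact spaces, and let $W_r=\{w:\dim\pi^{-1}(w)\ge r\}$. If $\dim W_r\le d-r$ for every $r\ge0$ with $W_r\ne\emptyset$, then $\dim Z\le d$. In particular, $\dim Z$ is at most $\dim W$ plus the largest dimension of a fibre.

**(D3)** (Anderson and Klee [1].) The points of a compact convex subset of $R^e$ at which the normal cone has dimension at least $s$ form a set of dimension at most $e-s$, for $1\le s\le e$.

**(D4)** (Cellina [3].) Let $I\subset Z\times R^a$ be compact, with a nonempty convex section over each point of $Z$. Then every neighbourhood of $I$ contains the graph of a continuous map $Z\to R^a$.

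Hausdorff dimension is denoted by $\dim_H$. It is stable under countable unions and is not increased by locally Lipschitz maps. Also $\dim_H(A\times[0,1]^a)=\dim_HA+a$.

## 3. Chains of Faces and Their Weights

Let $E$ be a finite dimensional convex set, and let $\Lambda:\operatorname{aff}E\to Y$ be affine with $0\in\Lambda(E)$. Put $L=\Lambda^{-1}(0)$.

**DEFINITION 3.1.** A *chain* for $(E,\Lambda)$ is a sequence $E=E_0\supsetneq E_1\supsetneq\dots\supsetneq E_\ell$ such that, for some $\phi_i\in Y^*$,

$$\phi_i\Lambda\ge0\text{ on }E_{i-1},\qquad E_i=\{z\in E_{i-1}:\phi_i\Lambda z=0\}.$$

It is *complete* if $0\in\operatorname{ri}\Lambda(E_\ell)$, or equivalently if it cannot be prolonged. Set

$$\mu_i=\dim\Lambda(E_i),\qquad \nu_i=\dim(L\cap\operatorname{aff}E_i)=\dim E_i-\mu_i.$$

The *weight* of the chain is

$$\sum_{i=1}^{\ell}\bigl[1+\nu_i(\mu_{i-1}-\mu_i)\bigr].\tag{3.1}$$

The least weight of a complete chain is denoted by $w(E,\Lambda)$.

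The $\mu_i$ decrease strictly and the $\nu_i$ do not increase. Chains and weights are unchanged if $\Lambda$ is followed by an injective linear map.

To apply this to (P), fix a linear map $T:X\to R^n$. Under (H), $T$ is always the identity. Let $U$ be the space of affine maps $R^n\to Y$, and put

$$N=\dim U=m(n+1).$$

For $u\in U$, let $(\mathrm P_u)$ be the program with $g_u=g+u\circ T$ in place of $g$. The choice $n=0$ perturbs only the right-hand side. We denote the feasible set by $F_u$ and, if it is nonempty, the number of steps by $t(u)$. The pair associated with $(\mathrm P_u)$ is

$$E=\{(Tx,y):x\in\Omega,\ y\in g(x)+S\},\qquad \Lambda_u(\xi,y)=y+u(\xi).\tag{3.2}$$

The convex set $E$ does not depend on $u$. As in Proposition 2.1, every chain has the form

$$E_i=\{(Tx,y):x\in\Omega_i,\ y\in g(x)+S_i\},\qquad \Lambda_u(E_i)=C_i,\tag{3.3}$$

where $S_i$, $\Omega_i$ and $C_i$ are formed from $g_u$.

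The next lemma is known for conic linear programs [9, 17], and the proof is the same.

**LEMMA 3.1.** *$t(u)$ is the least length of a complete chain for $(E,\Lambda_u)$.*

*Proof.* The algorithm produces a complete chain, with images $C_i$. Let another have length $\ell<t(u)$, multipliers $\phi_i'$ and images $C_i'$. If $C_{i-1}\subset C_{i-1}'$, then $\phi_i'\in M_i$. Thus $\phi_i-\varepsilon\phi_i'\in M_i$ for small $\varepsilon>0$, which gives $C_i\subset C_i'$.

Hence $C_\ell\subset C_\ell'$. Equality holds, since $C_\ell$ is a face of $C_0$ containing $0\in\operatorname{ri}C_\ell'$. So the algorithm stops after $\ell$ steps, a contradiction. ∎

Part (b) below is a form of niceness for the set $E$. For nice convex sets in general, see [8].

**LEMMA 3.2.** *Assume* (H), *let $S$ be facially exposed, and consider a chain* (3.3).

(a) *For each $i\ge1$, $\Omega_i$ is a flat and $S_i\ne S_{i-1}$. Some affine functional is nonnegative on $E$ and vanishes on $E_i$, but not on all of $E_{i-1}$.*

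(b) *If $S$ is nice, then every affine functional which is nonnegative on $E_i$ agrees on $E_i$ with one which is nonnegative on $E$.*

*Proof.* (a) Suppose that $\Omega_{i-1}$ is a flat, and let $\psi\in S^+$ expose $S_i$. On a segment or line in $\Omega_{i-1}$, each of $\phi_ig_u$ and $\psi g$ is affine exactly when the convexity defects there lie in $S_i$. Since $\psi g$ is faithfully convex, $\phi_ig_u$ vanishes on every line through two points of $\Omega_i$. So $\Omega_i$ is a flat.

If $S_i=S_{i-1}$, then $\phi_ig_u$ is affine and nonnegative on the flat $\Omega_{i-1}$ and has a zero. It then vanishes there, and $E_i=E_{i-1}$, which is excluded.

The convex functional $\psi g$ is affine on $\Omega_i$. By the Hahn–Banach theorem it has an affine minorant $\alpha$ on $R^n$ which equals it on $\Omega_i$. The required functional is $\psi y-\alpha(x)$.

(b) Let $h(x,y)=\phi y+\beta(x)\ge0$ on $E_i$. Then $\phi\in S_i^+$, so $\phi=\phi'+\eta$ with $\phi'\in S^+$ and $\eta\in S_i^\perp$. On $E_i$ we have $\eta y=\eta g(x)$, and $\eta g$ is affine on $\Omega_i$. Thus $h=\phi'y-\alpha(x)$ on $E_i$, where $\alpha$ is an affine minorant of $\phi'g$ on $\Omega_i$. Now extend $\alpha$ to an affine minorant on $R^n$. ∎

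**LEMMA 3.3.** *Assume* (H) *and let $S$ be nice. By deleting members, and without increasing the weight, every complete chain* (3.3) *can be turned into a complete chain, of length $\ell$ say, with*

$$\nu_0>\nu_1>\dots>\nu_{\ell-1}.\tag{3.4}$$

*Proof.* Suppose that $\nu_{i-1}=\nu_i$ and that $E_i$ is not the last member. Then $L\cap\operatorname{aff}E_{i-1}=L\cap\operatorname{aff}E_i$. By Lemma 3.2(b), some affine $h\ge0$ on $E$ agrees with $\phi_{i+1}\Lambda_u$ on $\operatorname{aff}E_i$. It vanishes on $L\cap\operatorname{aff}E_{i-1}$, and so equals $\phi\Lambda_u$ on $\operatorname{aff}E_{i-1}$ for some $\phi\in Y^*$.

The multiplier $\phi_i+\phi$ leads directly from $E_{i-1}$ to $E_{i+1}$. Deleting $E_i$ lowers (3.1), because $\nu_{i+1}\le\nu_i$. Repeat until (3.4) holds. ∎

## 4. Weights in Compact Families

In this section $E$ is any nonempty convex set of dimension $e$. Its faces need not be closed or depend measurably on their normals, so we cannot sort the maps $\Lambda$ into manifolds. Instead we adjoin the first multiplier to the data and use (D2).

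**LEMMA 4.1.** *If $I$ and $Z$ are as in* (D4), *then $\dim Z\le\dim I$.*

*Proof.* Given $\varepsilon>0$, cover $I$ by finitely many compact sets of diameter less than $\varepsilon$, with no point in more than $\dim I+1$ of them. Enlarge these slightly to open subsets of $Z\times R^a$ with the same two properties. By (D4) their union contains the graph of a continuous map. Pulling them back along this graph gives an open cover of $Z$ with the same properties. Since $Z$ is compact and $\varepsilon$ is arbitrary, the result follows. ∎

**THEOREM 4.1.** *Let $q$ and $\mu$ be integers. Let $Z$ be a nonempty compact set of affine maps $\Lambda:\operatorname{aff}E\to Y$, each satisfying $0\in\Lambda(E)$, $\dim\Lambda(E)=\mu$ and $w(E,\Lambda)\ge q$. Then*

$$\dim Z\le m(e+1)-q-(m-\mu)(e-\mu+1).\tag{4.1}$$

*Proof.* We use induction on $e$, for all $m$, $\mu$ and $q$ at once.

It suffices to treat $\mu=m$. Indeed, $\Lambda\mapsto\Lambda(\operatorname{aff}E)$ maps $Z$ continuously into the manifold of $\mu$-dimensional subspaces of $Y$. Each fibre consists of maps onto a fixed subspace. The surjective case and (D2) then give

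$$\dim Z\le\mu(m-\mu)+\mu(e+1)-q,$$

which is (4.1).

So let $\mu=m$. The claim is trivial if $q\le0$, and this covers $e=0$. Let $q\ge1$, and identify $\operatorname{aff}E$ with $R^e$ so that $0\in\operatorname{int}E$. Let $B$ be the set of affine functionals $h\ge0$ on $E$ with $h(0)=1$. Writing $h=1-\langle\eta,\cdot\rangle$ identifies $B$ with the compact polar of $E$.

Put $G_h=E\cap h^{-1}(0)$. If $\dim G_h\ge j\ge0$, then $G_h$ contains $j+1$ linearly independent vectors, and they are all normal to $B$ at $h$. Hence (D3) gives

$$\dim\{h\in B:\dim G_h\ge j\}\le e-1-j,\qquad 0\le j<e.\tag{4.2}$$

Now consider

$$I=\{(\Lambda,\phi)\in Z\times Y^*:\phi\Lambda\in B\}.$$

This set is closed. It is bounded, because $B$ is bounded and the maps in the compact set $Z$ are surjective. Its sections over $Z$ are convex. They are nonempty, since $q\ge1$ and the first functional of a chain is positive at $0\in\operatorname{int}E$. By Lemma 4.1,

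$$\dim Z\le\dim I.\tag{4.3}$$

Define $\pi(\Lambda,\phi)=(\phi,\phi\Lambda)$ on $I$. Fix $(\phi,h)\in\pi(I)$, and put $G=G_h$ and $j=\dim G$. Then $0\le j<e$. Restricting the maps in the fibre to $\operatorname{aff}G$ gives a compact set $Z'$ of affine maps into the $(m-1)$-dimensional space $\phi^\perp$. Each has a zero in $G$.

The set $Z'$ is a countable union of compact sets on each of which the rank $\mu'$ is constant. A complete chain for $G$, preceded by $E$, is a complete chain for $E$. So on such a set

$$w(G,\Lambda)\ge q-1-(j-\mu')(m-\mu').$$

By the induction hypothesis, that set has dimension at most

$$\begin{aligned}&(m-1)(j+1)-q+1+(j-\mu')(m-\mu')-(m-1-\mu')(j-\mu'+1)\\&\qquad=(m-1)(j+1)-q+2+j-m.\end{aligned}$$

This number does not depend on $\mu'$, so by (D1) it bounds $\dim Z'$.

Two maps in the fibre with the same restriction differ by an affine map into $\phi^\perp$ which vanishes on $\operatorname{aff}G$. Such maps form a space of dimension $(m-1)(e-j)$. By (D2),

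$$\dim\pi^{-1}(\phi,h)\le\beta+\dim G_h,\qquad \beta=(m-1)(e+1)-q+2-m.$$

A fibre of dimension at least $r$ therefore has $\dim G_h\ge\max\{r-\beta,0\}$. If there are such fibres, (4.2) shows that the corresponding points $(\phi,h)$ form a set of dimension at most

$$m+e-1-(r-\beta)=m(e+1)-q-r.$$

Thus (D2) gives $\dim I\le m(e+1)-q$, and (4.3) completes the proof. ∎

## 5. Degenerate Normal Pairs

We next prove a metric estimate. The argument adds to Minty's parametrization of a monotone relation [10] the kind of cone condition which is customary for singular points of convex sets.

Let $E\subset R^e$ be convex. A vector $\eta$ is an *inner normal* at $z\in E$ if $\langle\eta,y-z\rangle\ge0$ for all $y\in E$. Inner normals $\eta,\eta'$ at $z,z'$ satisfy

$$\langle\eta'-\eta,z'-z\rangle\le0.\tag{5.1}$$

**DEFINITION 5.1.** Let $\eta$ be an inner normal at $z$. The pair $(z,\eta)$ is *$s$-degenerate* if there are vectors $a_1,\dots,a_s$ and inner normals $\eta_1,\dots,\eta_s$ at $z$ such that

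$$z+a_j\in E,\qquad\langle\eta,a_j\rangle=0,\qquad\det[\langle\eta_i,a_j\rangle]\ne0.$$

For $s=0$ there is no further condition.

**PROPOSITION 5.1.** *For $0\le s\le e$, the $s$-degenerate pairs form a countable union of Lipschitz images of subsets of $R^{e-s}$.*

*Proof.* Consider the set of all tuples $(z,\eta,(a_j),(\eta_j))$ as in the definition. By the Lindelöf property it suffices to treat a neighbourhood of one tuple, whose entries we mark with a superscript $0$.

The span of the $a_j^0$ is complementary to the common kernel of the $\eta_j^0$. Make a linear change of coordinates, with the dual change on normals, so that both $\{a_j^0\}$ and $\{\eta_j^0\}$ span $R^s\times\{0\}$.

Take two tuples, unprimed and primed, whose entries are within $\delta$ of the given ones. Put $\xi=z'-z$ and $\zeta=\eta'-\eta$. From $\langle\eta_j,\xi\rangle\ge0\ge\langle\eta_j',\xi\rangle$ we get

$$|\langle\eta_j^0,\xi\rangle|\le\delta|\xi|.\tag{5.2}$$

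Next, $\eta$ is also an inner normal at $z+a_j$, and $\eta'$ is one at $z'+a_j'$. So (5.1) gives $\langle\zeta,a_j\rangle\ge\langle\zeta,\xi\rangle$ and $\langle\zeta,a_j'\rangle\le-\langle\zeta,\xi\rangle$. Since $|\xi|\le2\delta$,

$$|\langle\zeta,a_j^0\rangle|\le3\delta|\zeta|.\tag{5.3}$$

Finally, (5.1) gives $|\xi-\zeta|^2\ge|\xi|^2+|\zeta|^2$. By (5.2) and (5.3), the first $s$ coordinates of $\xi-\zeta$ therefore have norm at most $c\delta|\xi-\zeta|$, where $c$ depends only on the given tuple. Let $P$ be the projection on the last $e-s$ coordinates. For small $\delta$,

$$|P(\xi-\zeta)|\ge\tfrac12|\xi-\zeta|\ge\tfrac12(|\xi|^2+|\zeta|^2)^{1/2}.$$

Thus $(z,\eta)$ is a Lipschitz function of $P(z-\eta)$ on this neighbourhood. ∎

## 6. The Number of Reduction Steps

We begin with a single program. We say that *at most $\rho$ variables enter $g$ nonlinearly* if $g(x)=g_0(Ax)+A'x$, where $A$ and $A'$ are linear and $\operatorname{rank}A\le\rho$.

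**THEOREM 6.1.** *Assume* (H), *let $S$ be nice and $F\ne\emptyset$, and let at most $\rho$ variables enter $g$ nonlinearly. Put $\sigma=\dim S-\dim S^f$. Then the algorithm regularizes* (P) *in*

$$t\le\min\left\{\sigma,\ n-\dim F+1,\ \left\lfloor\frac{\sigma+\rho+1}{2}\right\rfloor\right\}\tag{6.1}$$

*steps. In particular, $t\le\lceil\sigma/2\rceil$ if $g$ is affine.*

*Proof.* Let $t\ge1$. By Lemmas 3.1 and 3.3, some complete chain of length $t$ satisfies (3.4). Its faces $S_i$ decrease strictly to $S^f$, so $t\le\sigma$. Also $\nu_0\le n$ and $\nu_{t-1}\ge\dim F$, which gives the second bound.

Modulo $\operatorname{span}S_i$, the map $g$ is affine on $\Omega_i$. Hence $\dim E_i=\dim\Omega_i+\dim S_i$.

Suppose that $\Omega_{i-1}$ is invariant under translation by $\ker A$. On each coset of $\ker A$ in $\Omega_{i-1}$, the functional $\phi_ig$ is affine and nonnegative, and so constant. Thus $\Omega_i$ is invariant too, and $\dim\Omega_t\ge n-\rho$. Therefore

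$$\sigma+\rho\ge\dim E_0-\dim E_t=(\mu_0-\mu_t)+(\nu_0-\nu_t)\ge t+(t-1).\qquad∎$$

To treat families, let $E$ be as in (3.2) and $e=\dim E$. Fix a compact $m^2$-dimensional cube $Q$ of invertible linear maps of $Y$. For $K\subset U$, put

$$\hat K=\{\Gamma\Lambda_u|_{\operatorname{aff}E}:\Gamma\in Q,\ u\in K\}.$$

**LEMMA 6.1.** *If $K$ is nonempty and compact, then*

$$N-\dim K\ge m(e+1)-\dim\hat K.$$

*The same inequality holds with $\dim_H$ for every nonempty $K$.*

*Proof.* The map $(\Gamma,u)\mapsto\Gamma\Lambda_u$ is a diffeomorphism of $GL(Y)\times U$ onto an open set of affine maps $R^n\times Y\to Y$. Restriction to $\operatorname{aff}E$ is linear, with kernel of dimension $m(n+m-e)$. So $Q\times K$ has a locally bi-Lipschitz embedding in $\hat K\times R^{m(n+m-e)}$. For either dimension,

$$m^2+\dim K\le\dim\hat K+m(n+m-e).\qquad∎$$

**THEOREM 6.2.** *Let $K\subset U$ be nonempty and compact, with $F_u\ne\emptyset$ for all $u\in K$. Put $q=N-\dim K$.*

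(a) *For arbitrary convex data as in Section 2, some $u\in K$ satisfies $w(E,\Lambda_u)\le q$. In particular,*

$$t(u)\,(1+\dim TF_u)\le q.\tag{6.2}$$

(b) *If* (H) *holds and $S$ is nice, then for the same $u$ the number $t=t(u)$ is zero or satisfies*

$$1+\frac{t(t-1)}2+t\dim F_u\le q.\tag{6.3}$$

*Proof.* (a) Suppose that $w(E,\Lambda_u)\ge q+1$ throughout $K$. The compact set $\hat K$ is a countable union of compact sets of constant rank. By Theorem 4.1 and (D1), $\dim\hat K\le m(e+1)-q-1$. This contradicts Lemma 6.1.

So some $u$ has a complete chain of weight at most $q$. Its length is at least $t(u)$. Each $E_i$ contains the points $(Tx,-u(Tx))$, $x\in F_u$, and these lie in $L$. Thus $\nu_i\ge\dim TF_u$, and (3.1) gives (6.2).

(b) By Lemma 3.3 we may assume (3.4), with length $\ell\ge t\ge1$. Then $\nu_i\ge\dim F_u+\ell-1-i$ for $1\le i<\ell$. The weight is at least

$$\ell(1+\dim F_u)+\frac{(\ell-1)(\ell-2)}2=1+\frac{\ell(\ell-1)}2+\ell\dim F_u.\qquad∎$$

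*Remark 6.1.* Part (a) contains (1.1). Take $n=0$, and let $-K$ be a small closed ball about $0$ in $\operatorname{span}C_t$, contained in $\operatorname{ri}C_t$. A linear functional attains its minimum over $C_i$ at one point of $\operatorname{ri}C_t$ if and only if it does so at all of them. Hence $t(u)=t$ on $K$, and (6.2) gives

$$t\le m-\dim C_t\le m-\dim S^f.$$

The theorem allows this ball to be replaced by any compact set on which at least $t$ steps are needed.

Our last theorem bounds the number of steps for all members of a family at once. Let

$$\Sigma_k=\{u\in U:F_u\ne\emptyset,\ t(u)\ge k\},\qquad k\ge1.$$

**THEOREM 6.3.** *Assume* (H) *and let $S$ be facially exposed.*

(a) *If $\Sigma_k\neq\emptyset$, then $\dim_H\Sigma_k\le N-k$.*

(b) *Let $\gamma:R^d\to U$ be locally Lipschitz. For Lebesgue almost every $v\in U$, every feasible program $(\mathrm P_{\gamma(\theta)+v})$, $\theta\in R^d$, is regularized in $t\le d$ steps.*

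(c) *If in addition $S$ is nice and $S$, $g$ are semialgebraic, then the conclusion of* (b) *improves to: $t=0$ or $1+t(t-1)/2\le d$.*

*Proof.* (a) Identify $\operatorname{aff}E$ with $R^e$. Let $\Lambda\in\hat\Sigma_k$, and take a chain $E_0\supsetneq\dots\supsetneq E_k$ and a point $z\in E$ with $\Lambda z=0$. Write the first functional of the chain as

$$\phi\Lambda=\langle\eta,\cdot-z\rangle.\tag{6.4}$$

For $1\le j<k$, Lemma 3.2(a) gives an inner normal $\eta_j$ at $z$ such that $\langle\eta_j,\cdot-z\rangle$ vanishes on $E_{j+1}$ and is positive at some point $z+a_j\in E_j$. The matrix $[\langle\eta_i,a_j\rangle]$ is triangular with positive diagonal. Also $\langle\eta,a_j\rangle=0$, since $E_j\subset E_1$. So $(z,\eta)$ is $(k-1)$-degenerate.

Fix coordinates in $Y$. After a positive scaling, one coordinate of $\phi$ is $\pm1$. There are finitely many cases; suppose it is the last. By (6.4) and $\Lambda z=0$, the map $\Lambda$ is a polynomial function of $(z,\eta)$, the other $m-1$ coordinates of $\phi$, and the gradients of the first $m-1$ components of $\Lambda$. Proposition 5.1 gives

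$$\dim_H\hat\Sigma_k\le(e-k+1)+(m-1)+(m-1)e=m(e+1)-k.$$

Now apply Lemma 6.1.

(b) The exceptional $v$ form the image of $\Sigma_{d+1}\times R^d$ under $(u,\theta)\mapsto u-\gamma(\theta)$. By (a), this set is empty or has Hausdorff dimension at most $N-1$.

(c) By Lemma 3.1 and the Tarski–Seidenberg theorem, $\Sigma_k$ is semialgebraic. If nonempty, it therefore contains a compact cell of dimension $\dim_H\Sigma_k$. Theorem 6.2(b) gives $\dim_H\Sigma_k\le N-1-k(k-1)/2$, and we argue as in (b). ∎

## 7. Examples

The first three examples adapt the familiar nested quadratic inequalities (cf. [9, 15]).

**EXAMPLE 7.1.** The bound (6.1) is attained. Given $\sigma\ge1$ and $n\ge\rho\ge0$, let

$$k=\min\{\sigma,\ n+1,\ \lfloor(\sigma+\rho+1)/2\rfloor\},\qquad a=\min\{\rho,k-1\}.$$

With $x_0=0$, impose on $R^n$ the constraints

$$x_i^2\le x_{i-1}\quad(1\le i<k),\qquad 0\le x_{k-1}.$$

Keep the first $a$ quadratic constraints as scalar inequalities, and write the others as

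$$\begin{pmatrix}1&x_i\\x_i&x_{i-1}\end{pmatrix}\succeq0.$$

Feasibility forces $x_1=\dots=x_{k-1}=0$. So $\dim S-\dim S^f=2k-1-a\le\sigma$, and we add constraints $0\le0$ to obtain equality.

Suppose that, before step $i$, the factors $i,\dots,k$ of $S$ are unreduced and the variables $x_i,\dots,x_{k-1}$ are unrestricted. By complementarity at $0$, constraint $j$, for $i\le j\le k$, contributes the linear term $-\lambda_jx_{j-1}$ to $\phi_ig$, where the scalar $\lambda_j\ge0$ determines its multiplier. Stationarity at $0$ forces $\lambda_{i+1}=\dots=\lambda_k=0$. Thus the supposition holds before step $i+1$ as well.

Factor $k$ of $S^f$ is $\{0\}$, so $t\ge k$. By Theorem 6.1, $t=k$.

**EXAMPLE 7.2.** Let $S$ be any nice cone, and let $S=G_0\supsetneq\dots\supsetneq G_h$, $h\ge1$, be a longest chain of faces. Under (H), Lemma 3.2(a) and Theorem 6.1 give $t\le k=\min\{h,n+1\}$. This is the exact worst case for the given $S$ and $n$. To see it, choose $s_i\in\operatorname{ri}G_i$ and put

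$$g(x)=\sum_{i=1}^{k-1}(x_i^2s_{i-1}-x_is_i)-s_k.$$

If $x$ is feasible, then $x_1^2s_0+s\in\operatorname{span}G_1$ for some $s\in S$, and so $x_1=0$. Continuing, we get $x_1=\dots=x_{k-1}=0$ and $S^f=G_k$.

For $i<k$, induction shows that $S_i\supset G_i$ and $\Omega_i\supset\{x:x_1=\dots=x_i=0\}$. Indeed, nonnegativity of $\phi_ig$ along the $x_i$-axis forces $\phi_is_i=0$, so that $\phi_i$ vanishes on $G_i$. Hence $t\ge k$.

**EXAMPLE 7.3.** Inequality (6.3) is sharp for every $t=k\ge1$. Let $S=R_+^k$, $n=k-1$, and $g(x)=(x_1^2,\dots,x_{k-1}^2,0)$. Let $K$ consist of the perturbations which give the constraints

$$(x_i-a_i)^2+\sum_{j<i}\alpha_{ij}(x_j-a_j)\le0\quad(i<k),\qquad\sum_{j<k}\alpha_{kj}(x_j-a_j)\le0,$$

with all $a_j,\alpha_{ij}\in[1,2]$. The only feasible point is $a$. The stationarity equations there are triangular, and as in Example 7.1 every member needs $k$ steps.

Distinct parameters give distinct perturbations. Thus $N=k^2$ and $\dim K=k-1+k(k-1)/2$, so that $q=1+k(k-1)/2$.

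**EXAMPLE 7.4.** The hypotheses on $S$ cannot be omitted. Let $n=0$ and $g=0$, so that (H) holds and the constraint reads $-u\in S$.

First let $S=\mathcal P_j$ be the cone of polynomials in $\tau$ of degree at most $j$ which are nonnegative on $[0,1]$. Its dual cone is generated by the point evaluations. For $-u=\tau^j$, the first multiplier must be a multiple of evaluation at $0$. This exposes $\tau\mathcal P_{j-1}$, and by induction $t=j$.

A segment of the ray through $u$ has codimension $q=j$. So (6.2) is sharp, while (6.1) and (6.3) fail for $j\ge3$.

Next let $B\subset R^j$ be a compact base of $\mathcal P_j$, translated so that the point on the ray of $\tau^j$ is $0$. Let $c$ be a continuous map of the unit circle onto the unit ball of $R^j$. Let $S\subset R\times R^2\times R^j$ be the convex cone generated by

$$\{(1,b,c(b)+z):|b|=1,\ z\in B\}.$$

It has a compact base, and so is closed. The generators with a fixed $b$ generate a face isomorphic to $\mathcal P_j$. For $-u=(1,b,c(b))$, intersect the faces $S_i$ with this face and drop repetitions. By Lemma 3.1 and the first part of the example, $t(u)\ge j$.

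Now take the affine family $\gamma(\theta)=-(1,\theta,0)$, $\theta\in R^2$. Given any small $v=(v_0,v_1,v_2)$, choose $b$ with $c(b)=-v_2/(1-v_0)$, and put $\theta=v_1+(1-v_0)b$. Then

$$-(\gamma(\theta)+v)=(1-v_0)(1,b,c(b)).$$

So every small translate of this two-parameter family has a member which needs at least $j=\dim Y-3$ steps. For a facially exposed cone, Theorem 6.3 would allow only two steps in almost every translate.

The same argument shows that $\dim_H\Sigma_j\ge N-2$, although by Theorem 6.2 every compact subset of $\Sigma_j$ has covering dimension at most $N-j$.

## 8. Conclusion

The bound (1.1) records the dimension which each step removes from the range space. We have also kept track of the dimensions $\nu_i$ which remain in the domain. Under (H) and for nice cones, these must fall at every step but the last. This gives the exact worst case (6.1) and, through the weights, the sharp inequality (6.3). Under (H), facial exposedness already suffices for a bound on entire families which does not depend on the size of the program.

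All of these bounds count exact steps with relative interior multipliers. They do not estimate the work within a step. For affine $g$ and a particular cone, the bound of [9] may be smaller than (6.1).

Two questions remain. We do not know whether the codimension $k$ in Theorem 6.3(a) is best possible for $k\ge3$. Nor do we know whether Theorem 6.3(c) holds for nice cones without the semialgebraic hypothesis.
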